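# Content Isolation without Independence: Identifiability of Two-Level Latent Variable Models with an Unknown Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization by content isolation requires separating the latent factors that stay fixed across domains from those that change. For unpaired data and unrestricted nonlinear mixing, existing content–style guarantees rely on conditional independence, or on a variability condition that finitely many domains cannot satisfy. We remove both requirements from the two-level latent variable model. Each class has its own unknown joint law of content and style, each class–domain pair transforms every style coordinate by an unknown monotone map, and the mixing is an arbitrary smooth embedding. For $n$ latent variables on a cube, we prove that generically the content is identifiable as a block and the style component-wise. One class observed in $2n+3$ domains suffices, and so do two domains containing $4n$ classes. At least $n$ class–domain pairs are necessary. Dependence is essential to the first result: if content and style are independent and there are fewer classes than content dimensions, no number of domains suffices. Without observation noise, every exact fit yields a minimax optimal classifier for unseen domains.

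## 1 Introduction

A classifier generalizes to new domains if it uses only factors whose class-conditional law never changes. *Domain Generalization via Content Factors Isolation: A Two-Level Latent Variable Modeling Approach*, cited below as CFI, builds a model around this idea. Independent high-level variables are transformed into content by label-specific maps, and into style by label- and domain-specific monotone maps. A common nonlinear function then mixes the two parts.

Two issues remain. The first is one that CFI names as a limitation: content and style may depend on each other only through the label. This excludes, for example, lighting that depends on an object's shape within a class.

The second concerns the domain variability assumption, which CFI takes from Kong et al. (2022). It requires every positive-probability event that is not determined by content to have different probabilities in some two domains. For finitely many atomless style distributions, the convexity theorem of Lyapunov (1940) gives a set $B$ with probability $1/2$ under all of them. The event that the style lies in $B$ violates the assumption. A guarantee from finitely many domains therefore needs a different argument.

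We keep the two-level structure and let the high-level variables have an unknown joint density. The usual proof method then fails. Under independence, a log-density ratio between domains is a sum of univariate functions, which differentiation can detect. Under dependence, it contains an unknown function of all $n$ variables, evaluated at a different point for each domain. A competing model can choose this function separately near each of those points, so differentiation at a typical point gives no constraint.

Our proof starts at the boundary of the latent cube, which all monotone maps preserve. There we show that any two fits agree to infinite order. We then use monotonicity to carry exact agreement through the cube, one coordinate at a time.

**Contributions.**

- *Identifiability under unknown dependence.* We recover the content block, each style factor and both dimensions from $O(n)$ class–domain pairs (Theorem 1). The conditions on the dependence are explicit and generic (Proposition 1).
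- *Necessity.* A linear number of pairs is required. With few classes, dependence is required as well (Proposition 2).
- *Domain generalization.* Every exact fit gives a minimax optimal predictor in the noiseless model (Corollary 1).

## 2 Problem Formulation

**Formal setup.** A *cell* $a=(y,e)$ is a label–domain pair present in the training data. We know the law of the observation $\mathbf x$ in each cell, with no pairing between cells. There are $K$ labels, and label $y$ occurs in $m_y$ domains. In any formula involving $a$, the letter $y$ denotes its label.

For a set $Y$ of labels, put
$$D(Y)=\sum_{y\in Y}(m_y-1).$$
This counts the comparisons between domains within a label. With $n$ the latent dimension, call $Y$ *large* if $D(Y)\ge 2n+2$.

**Worst-case risk.** Fix label probabilities $\pi_y$. A classifier is judged by the supremum of its error probability over all test domains that the model can generate.

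## 3 The Data Generation Model

### 3.1 Model Definition

Let $\mathcal Z=\mathcal Z_c\times\mathcal Z_s=[0,1]^{n_c}\times[0,1]^{n_s}$, where $n_c\ge0$, $n_s\ge1$ and $n=n_c+n_s\ge2$. *Smooth* means $C^\infty$ up to the boundary.

**High-level latent space.** Given $y$, draw $(c,u)$ from a positive smooth density $\kappa_y=\exp k_y$ on $\mathcal Z$. No factorization is assumed. CFI's label-specific content map is absorbed into $\kappa_y$.

**Middle-level latent space.** In cell $a$, the content is $c$ and the style is $s_i=f_{a,i}(u_i)$, where each $f_{a,i}$ is an increasing smooth diffeomorphism of $[0,1]$. A test domain may use any such maps.

**Mixing.** We observe $\mathbf x=g(c,s)+\epsilon$, where $g$ is a smooth embedding of $\mathcal Z$ into a Euclidean space. The independent noise $\epsilon$ has a known law whose characteristic function is nonzero almost everywhere. Zero noise is allowed.

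### 3.2 Probabilistic Formulation

Put $\phi_{a,i}=f_{a,i}^{-1}$ and $\Phi_a(c,s)=(c,(\phi_{a,i}(s_i))_i)$. The log-density of $z=(c,s)$ in cell $a$ is
$$\ell_a(z)=k_y(\Phi_a z)+\sum_i\log\phi_{a,i}'(s_i).\tag{1}$$
Thus a domain changes the style marginals arbitrarily, while preserving the content law and the copula of each class.

## 4 Model Identifiability

### 4.1 Assumptions on the Prior

To define generic domains, fix arbitrary positive smooth functions $Q_{a,i}$ and let
$$\phi_{a,i}'(t)\propto Q_{a,i}(t)\exp\big(\lambda_{a,i,1}t+\lambda_{a,i,2}t^2+\lambda_{a,i,3}t^3\big).\tag{2}$$
When $u_i$ is uniform, (2) is the marginal density of $s_i$. Any smooth maps are obtained at $\lambda=0$ by choosing $Q$, so a statement for almost every $\lambda$ covers arbitrarily small perturbations of any given domains. Only the true model is required to have the form (2).

### 4.2 Identifiability Definition

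A *fit* is any model of §3, marked with tildes, that has the true noise law and the true observation law in every cell. Its dimensions, densities, monotone maps and mixing function are otherwise unrestricted.

**Definition 1.** The model is *identifiable* if every fit has latent dimension $n$ and, after a permutation of its coordinates,
$$\tilde g^{-1}\circ g(c,s)=\big(h_c(c),h_1(s_1),\dots,h_{n_s}(s_{n_s})\big)\tag{3}$$
for diffeomorphisms $h_c,h_1,\dots,h_{n_s}$.

### 4.3 Identifiability Results

**Theorem 1.** *Suppose the true model satisfies (2) and the following conditions.*

i. ***[Analytic density]*** *Each $k_y$ is real analytic near $\mathcal Z$.*

ii. ***[Interaction]*** *For each style coordinate $i$, some vertex $w$ of $\mathcal Z$ on the face $u_i=0$ satisfies $\partial_{u_i}k_y(w)\ne\partial_{u_i}k_y(0)$ for all $y$.*

iii. ***[Sufficient variability]*** *One of the following holds.*

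- *(A) There is one label, observed in at least $2n+3$ domains. For every $c\in\mathcal Z_c$ and nonzero $v\in\mathbb R^{n_c}$, the function $v\cdot\nabla_ck_y(c,\cdot)$ is nonconstant on every edge of $\mathcal Z_s$.*
- *(B) For every $c\in\mathcal Z_c$, every vertex $u$ of $\mathcal Z_s$ and every nonzero $(v,j)\in\mathbb R^{n_c+1}$, the set $\{y: j+v\cdot\nabla_ck_y(c,u)\neq0\}$ is large.*

*Then, for Lebesgue-almost every $\lambda$, the model is identifiable for every $g$. The content coordinates in (3) are exactly those on which the fitted monotone maps do not vary with the domain.*

The conclusion (3) concerns the shared mixing function. It is therefore enough for the hypotheses to hold after some labels are discarded.

**Proposition 1.** *Suppose every label occurs in $m\ge2$ domains, and either $K=1$ and $m\ge2n+3$, or $(K-2n_c)(m-1)\ge2n+2$. Then (ii) and (iii) hold on a $C^1$-open and dense set of analytic log-densities $(k_y)_y$. In particular, this applies when $m=2$ and $K\ge4n$.*

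Justification. The dependence may be arbitrarily weak. For $n_c\ge1$, any analytic $k^c,k^s$ and any $\eta\ne0$, conditions (ii) and (A) hold, given $2n+3$ domains, for
$$k(c,u)=k^c(c)+k^s(u)+\eta\sum_{i=1}^{n_s}\sum_{l=1}^{n_c}c_l\,u_i^{\,l}+\text{const}.$$
With enough labels, (ii) and (B) hold for truncated correlated Gaussians with generic parameters. When $n_c=0$, condition (iii) says only that the label set is large. Theorem 1 then recovers $n$ dependent sources from $2n+3$ domains. For comparison, Hyvärinen et al. (2019) use $2n+1$ domains for conditionally independent sources.

**Proposition 2.** *(a) No model with fewer than $n$ cells is identifiable. (b) If content and style are independent given the label and $K<n_c$, then for any number of domains some fit has content that depends on the true style.*

Theorem 1 is proved in Appendix A. The other results are proved in Appendix B.

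## 5 The Invariant Predictor

Let $R^*$ be the Bayes error for predicting $y$ from the true content. Given a fit, let $\tilde c(\mathbf x)$ be its content coordinates, and let $\tilde p_y$ be their density given $y$.

**Corollary 1.** *Suppose $\epsilon=0$ and the conclusion of Theorem 1 holds. For every fit, the classifier $\arg\max_y\pi_y\tilde p_y(\tilde c(\mathbf x))$ has error $R^*$ in every test domain. No measurable classifier has smaller worst-case risk, even if it knows the true model.*

## 6 Related Works

Monotone domain maps acting on an invariant high-level variable come from Kong et al. (2022). CFI adds label dependence and counts comparisons within labels, as we do. Their style guarantees assume conditional independence, as do Khemakhem et al. (2020a) and Li et al. (2023). Shrestha & Fu (2025) assume block independence. Dependent content and style have been treated using paired views (von Kügelgen et al., 2021), sparse Jacobians (Yan et al., 2023), or orthogonal Jacobian blocks together with domain variability (Timilsina et al., 2026).

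The closest result is that of Xu et al. (2026). They identify arbitrarily dependent sources under *linear* mixing and domain-specific *scalings*, with a sufficient condition involving $\binom{n+3}{4}$ domains. Theorem 1 allows nonlinear mixing, nonparametric monotone maps and an unchanged content block, and uses linearly many domains. It does not contain their result, which needs only second moments and allows unbounded support.

Khemakhem et al. (2020b) allow dependence through a base measure that cancels from density ratios. Our copula does not cancel. Zhang et al. (2024) allow general distribution changes, with ambiguities determined by the latent Markov network, which here may be complete. Barin-Pacela et al. (2024) use the preservation of density discontinuities to recover quantized factors. Our use of the faces of the cube is related to this idea.

Among the proof techniques, the removal of noise follows Khemakhem et al. (2020a), and Lemma 1 is a dimension count of the kind used by Sontag (2002). Comparing Taylor series and then removing a flat remainder by contraction goes back to Sternberg (1957). Proposition 2 uses standard measure-preserving transformations (Hyvärinen & Pajunen, 1999; Buchholz et al., 2022).

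## 7 Discussion

**Limitations.** These are population results, and they provide no sample complexity or algorithm. The proof needs a cube as latent support, with positivity and smoothness up to the boundary. Condition (ii) excludes exactly independent style factors, although fits may have them. For one label, the optimal number of domains is located only between $n$ and $2n+3$.

**Conclusion.** In the two-level model, an invariant copula can replace independence as the source of identifiability. Dependence also lets changes of style reveal the content, so that content of any dimension can be isolated from a single class.

# Appendix

## A Proof of the Identifiability

### A.1 Preliminaries

A smooth function is *flat* on a set if it and all its derivatives vanish there. The $i$th *style axis* is the edge $\{t\mathbf e_i:0\le t\le1\}$ of $\mathcal Z$, where $\mathbf e_i$ is the $i$th style unit vector. Under either alternative of (iii), the set of all labels is large.

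**Normalization.** For each label, replace $u_i$ by $G_{y,i}(u_i)$, where $G_{y,i}$ is the diffeomorphism of $[0,1]$ with $G_{y,i}'(t)\propto\kappa_y(t\mathbf e_i)$. This replaces $\phi_{a,i}$ by $G_{y,i}\circ\phi_{a,i}$ and preserves $\ell_a$ and (i)–(iii). Afterwards, *$k_y$ is constant on each style axis*. We use this normalization throughout.

**Jets.** Let $S$ be a relatively open face of $\mathcal Z_s$, possibly a vertex or the interior. For $s\in S$, put
$$\xi_a(s)=\Big(\phi_{a,i}(s_i),\ \phi_{a,i}'(s_i),\ \frac{\phi_{a,i}''(s_i)}{\phi_{a,i}'(s_i)}\Big)_i\in J_S:=S\times(0,\infty)^{n_s}\times\mathbb R^{n_s}.$$
Write $(u,d,b)$ for the coordinates on $J_S$, and $\xi_a(0)=(0,d_a,b_a)$.

For each $s$, the map $\lambda\mapsto(\xi_a(s))_a$ is a submersion. Normalization changes jets by a diffeomorphism, so it suffices to check this for one map $\phi$ in (2). The variations of $\log\phi'$ form the three-dimensional space of polynomials $p$ of degree at most three with $\int_0^1p\phi'=0$. The corresponding variation of the jet at $t$ is
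$$\Big(\int_0^tp\phi',\ p(t)\phi'(t),\ p'(t)\Big).$$
If this vanishes at an interior $t$, then $p$ has a double zero at $t$ and a zero on each side of $t$, so $p=0$. At an endpoint, $p(t)$ and $p'(t)$ can be prescribed, because a multiple of $(\cdot-t)^2$ corrects the mean.

**Definable sets.** *Definable* refers to the o-minimal structure $\mathbb R_{\rm an}$. We use the following facts (van den Dries & Miller, 1996; van den Dries, 1998).

- Polynomials and restrictions to a cube of functions analytic near it are definable. First-order constructions, including projection and closure, preserve definability.
- A definable set is a finite union of definable $C^1$ manifolds, on which a given definable map can be taken to be $C^1$.
- Definable images and closures do not increase dimension. If the base has dimension at most $m$ and all fibres have dimension at most $k$, the total dimension is at most $m+k$.

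**Leading cells.** Given increasing functions $(\psi_a)_a$, call $a$ *leading at $t>0$* if it maximizes $\psi_a(t)$ among the cells with its label. Call it *leading at $0$* if it maximizes $\psi_a'(0)$ among them. All other cells are *trailing*.

**Lemma 1.** *Let $\Theta$ be definable of dimension at most $m$. Let $\sigma:\Theta\to S$ and $F_a:\Theta\times J_S\to\mathbb R$ be definable, with each $F_a(\theta,\cdot)$ analytic. For almost every $\lambda$, the following hold.*

*(a) For every $\theta$, at most $m$ cells satisfy both $F_a(\theta,\cdot)\not\equiv0$ and $F_a(\theta,\xi_a(\sigma(\theta)))=0$.*

*(b) Suppose $S=\{0\}$ and $F_a=F_y$. For every $\theta$ with $D(\{y:F_y(\theta,\cdot)\text{ is nonconstant}\})>m$, the value $F_y(\theta,\xi_a(0))$ differs between some two cells with the same label.*

*(c) For each $i$, the slopes $d_{a,i}$ are distinct. At every $t\in(0,1)$, at most $K+1$ cells are leading for $(\phi_{a,i})_a$.*

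*Proof.* (a) Fix a set $I$ of $m+1$ cells. Restrict to the definable set of $\theta$ for which $F_a(\theta,\cdot)\not\equiv0$ for all $a\in I$. Split it into manifolds on which $\sigma$ is $C^1$, and let $\Theta'$ be one of them.

A nonzero analytic function on $J_S$ has a zero set of positive codimension. Hence
$$\{(\theta,(\xi_a)_{a\in I}):F_a(\theta,\xi_a)=0\text{ for all }a\in I\}$$
is a finite union of manifolds of codimension at least $m+1$ in $\Theta'\times J_S^I$. Its preimage under the submersion $(\theta,\lambda)\mapsto(\theta,(\xi_a(\sigma(\theta)))_{a\in I})$ has smaller dimension than the space of $\lambda$. The projection of this preimage to that space is null.

(b) Fix the parameters of one reference cell $a_y$ for each label. Apply (a) to the other cells and the functions $F_y(\theta,\cdot)-F_y(\theta,\xi_{a_y}(0))$, and use Fubini's theorem. The exceptional set is measurable, being the preimage of a definable set under $\lambda\mapsto(\xi_a(0))_a$.

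(c) Equal slopes impose one equation on the jets. Having $K+2$ leading cells imposes two independent linear equations, with only one free parameter $t$. The same submersion argument applies. ∎

We apply Lemma 1 countably many times, always to families determined by the $k_y$. The resulting null set is therefore independent of $g$ and of the fit.

The next lemma shows that one cell per label is redundant. For $z=(c,s)$ and $z'=(c',s')$ in $\mathcal Z$ and $j\in\mathbb R$, put
$$V_a=j+\ell_a(z')-\ell_a(z).$$
Let $\delta(s)$ be the distance from $s$ to the vertices of $\mathcal Z_s$.

**Lemma 2.** *There is an integer $r\ge0$ such that the following holds for almost every $\lambda$. Let $\mathcal K\subset\mathcal Z$ be compact, and form $I$ by deleting one cell from each label. If $\delta>0$ on $\mathcal K$, one further cell may be deleted. Then there are $C,\varepsilon>0$ such that*
$$\max_a|V_a|+\delta(s)^r\big(|z'-z|+|j|\big)\le C\max_{a\in I}|V_a|\tag{4}$$
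*whenever $z\in\mathcal K$ and $|z'-z|\le\varepsilon$. The inequality also holds for every $X\in\mathbb R^n$, with $j+X\cdot\nabla\ell_a(z)$ in place of $V_a$ and $|X|$ in place of $|z'-z|$.*

*Proof.* It suffices to prove (4) near each point of $\mathcal K$. The linearized form then follows by taking $(z',j)=(z+tX,tj)$ and $t\to0$ at interior points, and by continuity at the boundary.

*Away from the vertices.* Let $s\in S$ with $\dim S\ge1$, and let $(v,\tau,j)\in\mathbb R^{n_c}\times\mathbb R^{n_s}\times\mathbb R$ be a unit vector. By (1), $j+(v,\tau)\cdot\nabla\ell_a(z)$ is the value at $\xi_a(s)$ of
$$j+v\cdot\nabla_ck_y(c,u)+\sum_i\tau_i\big(\partial_{u_i}k_y(c,u)\,d_i+b_i\big).$$
This function on $J_S$ is nonzero for a large set of labels. If $\tau\neq0$, this follows from the terms $b_i$. If $\tau=0$, it follows from (iii), because the closure of $S$ contains an edge and a vertex.

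The set $I$ contains at least $2n+1$ cells with these labels, while $(z,v,\tau,j)$ has at most $2n$ dimensions. By Lemma 1(a), the map $(X,j)\mapsto(j+X\cdot\nabla\ell_a(z))_{a\in I}$ is injective. Taylor's theorem gives (4) near $z$.

*Near a vertex.* Reflect coordinates so that the vertex is $0$. Let $k_{y,\beta}(c)$ be the Taylor coefficient of $u^\beta$ in $k_y(c,u)$. In case (B), take $r=0$. In case (A), analyticity shows that $\{\nabla k_{y,l\mathbf e_i}(c):l\ge1\}$ spans $\mathbb R^{n_c}$ for every $c$ and $i$. By compactness, we can choose $r$ so that the terms with $l\le r$ suffice for all $c$, all $i$ and all vertices.

Put $\tau=s'-s$ and define a tuple $P=(P_y)_y$ of polynomials by
$$P_y(d,b)=j+\sum_{|\beta|\le r}\big(k_{y,\beta}(c')-k_{y,\beta}(c)\big)s^\beta d^\beta+\sum_i\tau_i\big(k_{y,\mathbf e_i}(c')d_i+b_i\big).\tag{5}$$
Let $\|P\|$ be the Euclidean norm of all its coefficients. Then $|\tau|\le\|P\|$, and each coefficient with $\beta\ne0$ in the first sum is $O(\|P\|)$. For some $\varepsilon_0>0$ and all $|z'-z|\le\varepsilon_0$,
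$$|s|^r\big(|z'-z|+|j|\big)\le C\|P\|.\tag{6}$$
In case (A), use the spanning property for the largest coordinate $s_i$ to bound $|s|^r|c'-c|$, and then use the constant term to bound $|s|^r|j|$. In case (B), the constant terms bound $|c'-c|+|j|$ directly.

We also have
$$V_a=P_y(d_a,b_a)+O\big((|s|+|\tau|)\|P\|\big).\tag{7}$$
To see this, first move $c$ to $c'$ and then move $s$ to $s'$. In the first move, $\phi_a(s)^\beta=d_a^\beta s^\beta(1+O(|s|))$, with no error when $\beta=0$. The Taylor remainder contributes $O(|c'-c||s|^{r+1})$, which is $O(|s|\|P\|)$ by (6). The second move gives the last sum of (5), with error $O(|\tau|(|s|+|\tau|))$.

Let $\mathcal P$ be the closure of the set of all $P/\|P\|$ with $P\ne0$ and $|z'-z|\le\varepsilon_0$. It is compact and definable, of dimension at most $2n+1$. After decreasing $\varepsilon_0$,
$$\{y:P_y\neq0\}\text{ is large for every }P\in\mathcal P.\tag{8}$$
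In case (A) this is immediate. In case (B), compactness gives $\eta>0$ such that $|j+v\cdot\nabla k_{y,0}(c)|\ge\eta|(v,j)|$ for a large set of labels, whatever $c,v,j$ are. For small $\varepsilon_0$, it follows that $\|P_y\|\ge\eta'\|P\|$ for a large set of labels, with a fixed $\eta'>0$. This property passes to the closure.

Here $I$ omits only one cell per label, so it contains at least $2n+2$ cells with $P_y\ne0$. By Lemma 1(a), no $P\in\mathcal P$ vanishes on all the cells of $I$. Compactness and (7) give
$$\max_{a\in I}|V_a|\asymp\max_a|V_a|\asymp\|P\|\tag{9}$$
for small $|s|$ and $|z'-z|$. Together with (6), this proves (4). ∎

**Lemma 3.** *Let $\psi_a$ be $C^1$ functions on $[0,1]$ with $\psi_a(0)=0$ and $\psi_a'>0$. Let $\mu_y$ and $M$ be nonnegative and nondecreasing, with $M$ continuous, $\mu_y(\psi_a(t))\le M(t)$, and $M(t)=O(t^k)$ for every $k$. Suppose that whenever $t_0<1$ and $M(t_0)=0$, there is $C$ such that*
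$$M(t)\le C\max_{a\text{ trailing at }t_0}\mu_y(\psi_a(t))\tag{10}$$
*for all $t>t_0$ sufficiently close to $t_0$. Then $M\equiv0$.*

*Proof.* For a trailing cell $a$, let $a'$ be a leading cell with the same label. At $t_0=0$, there is $\vartheta<1$ such that $\psi_a(t)\le\psi_{a'}(\vartheta t)$ for all trailing $a$ and small $t$. Thus $M(t)\le CM(\vartheta t)$. Iterating, and choosing $k$ with $C\vartheta^k<1$, gives $M=0$ near $0$.

Now let $t_0>0$ be the largest zero of $M$, and suppose $t_0<1$. For $t$ slightly above $t_0$, each trailing cell has $\psi_a(t)\le\psi_{a'}(t_0)$. Then (10) gives $M(t)\le CM(t_0)=0$, a contradiction. ∎

### A.2 Proof of the Identifiability of the Monotone Maps

**[Step 1.] Reduction to the cube.** Take any fit. Dividing characteristic functions by that of $\epsilon$ and using continuity shows that the noiseless laws agree. Their supports, which are the images of $g$ and $\tilde g$, therefore agree. Hence $H=g^{-1}\circ\tilde g$ is a diffeomorphism between closed cubes, and the dimensions are equal.

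The derivative of $H$ maps tangent cones isomorphically, so $H$ permutes the faces. Every automorphism of the face lattice of a cube comes from permuting and reflecting coordinates. Relabeling the fitted coordinates accordingly, we may assume that $H$ maps each face onto itself.

Regard the fit as having increasing maps $\tilde\phi_{a,l}$ on all $n$ coordinates, some of which may be identities. With $j=\log|\det DH|$,
$$\tilde\ell_a(z)=\ell_a(Hz)+j(z).\tag{11}$$

**[Step 2.] The content coordinates.** Consider the edge from the origin along a true content coordinate $l$. For cells $a,a'$ with the same label, $\ell_a-\ell_{a'}$ is constant on this edge. By (11), so is $\tilde\ell_a-\tilde\ell_{a'}$.

Let $G$ be the primitive of $\tilde\kappa_y$ along the edge, with $G(0)=0$. Then $G\circ\tilde\phi_{a,l}$ and $G\circ\tilde\phi_{a',l}$ have proportional derivatives and equal endpoint values. They are therefore equal, and $\tilde\phi_{a,l}$ depends only on the label. Absorb these maps into $\tilde\kappa_y$. The fit now has the form (1), with the true partition of coordinates.

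Next, reparametrize the fitted content block and each fitted style coordinate separately, so that *$H$ is the identity on $\mathcal Z_c\times\{0\}$ and on every style axis*. Normalize $\tilde k_y$ as in A.1. It remains to prove that $H$ is the identity on $\mathcal Z$.

**[Step 3.] The initial slopes.** Fix a style coordinate $i$ and suppress its index. On its axis, (11) gives
$$\tilde\phi_a'(t)=\gamma_a\,\omega(t)\phi_a'(t),\qquad \omega(t)=\exp\big(j(t\mathbf e_i)-j(0)\big),\qquad\gamma_a=\tilde d_a/d_a.\tag{12}$$
Take the vertex $w$ from (ii). Define $\chi_y(t)=k_y(w+t\mathbf e_i)-k_y(w)$, and define $\tilde\chi_y$ likewise. By (ii) and the normalization, $\chi_y'(0)\ne0$.

Write $H(w+t\mathbf e_i)=w+(t+\tau(t))\mathbf e_i$, where $\tau(0)=0$ and $\tau'(0)>-1$. Restricting (11) to this edge and using (12) gives
$$\tilde\chi_y(\tilde\phi_a(t))=\chi_y(\phi_a(t+\tau))+\log\frac{\phi_a'(t+\tau)}{\phi_a'(t)}+\iota(t).\tag{13}$$
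Here $\iota(t)=j(w+t\mathbf e_i)-j(w)-\log\omega(t)$ is common to all cells. The additive constants cancel, as evaluation at $t=0$ shows. Differentiating at $0$ gives
$$\tilde\chi_y'(0)\,\gamma_a=(1+\tau'(0))\chi_y'(0)+\frac{\tau'(0)b_a+\iota'(0)}{d_a}.\tag{14}$$

Restore the index $i$. Equation (11) at the origin shows that $\prod_i\gamma_{a,i}$ depends only on the label. Hence so does the value at $(d_a,b_a)$ of
$$\prod_i\Big((1+\tau_i'(0))\chi_{y,i}'(0)+\frac{\tau_i'(0)b_i+\iota_i'(0)}{d_i}\Big).$$
The factors are nonzero functions of separate variables. Their product is constant only if every $\tau_i'(0)$ and $\iota_i'(0)$ vanishes. Lemma 1(b), with these $2n_s$ parameters, therefore forces them all to vanish. By (14), each $\gamma_{a,i}=\gamma_{y,i}$ depends only on the label, and $\gamma_{y,i}\tilde\chi_{y,i}'(0)=\chi_{y,i}'(0)$.

**[Step 4.] The entire maps.** Suppress $i$ again, extend $\chi_y$ smoothly to $\mathbb R$, and set
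$$\psi_a=\tilde\phi_a/\gamma_y,\qquad W(t)=\int_0^t(\omega-1),\qquad \eta_y(t)=\tilde\chi_y(\gamma_yt)-\chi_y(t).$$
The function $\eta_y$ is defined on $[0,1/\gamma_y]$, which is the range of $\psi_a$. Integration by parts in (12) gives
$$\psi_a=\phi_a+W\phi_a'-\int_0^tW\phi_a''.$$
Put $N=|\iota|+|\tau|+|W|$. Taylor expansion in (13) gives, uniformly on $[0,1]$,
$$\eta_y(\psi_a(t))=\iota+(\tau-W)(\chi_y\circ\phi_a)'+\tau\frac{\phi_a''}{\phi_a'}+O\Big(N^2+\int_0^tN\Big).\tag{15}$$

By Step 3, the functions $\eta_y,\iota,\tau,W$ are all $O(t^2)$. Suppose they are not all flat at $0$, and let $m\ge2$ be the least order of a nonzero Taylor coefficient. Comparing the coefficients of $t^m$ gives
$$\eta_{y,m}\,d_a^m=\iota_m+(\tau_m-W_m)\chi_y'(0)d_a+\tau_mb_a.$$
After division by $d^m$, the right side is a nonconstant function of $(d,b)$ unless $\iota_m=\tau_m=W_m=0$. Lemma 1(b), with three parameters, forces these equalities. Then every $\eta_{y,m}$ vanishes too, a contradiction. All four kinds of function are therefore flat at $0$.

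Put $\mu_y(t)=\max_{[0,t]}|\eta_y|$ and $M(t)=C_0\max_{[0,t]}N$. By (15), we can choose $C_0$ so that $\mu_y(\psi_a(t))\le M(t)$.

Suppose $M(t_0)=0$ with $t_0<1$. Then $\psi_a=\phi_a$ on $[0,t_0]$, and $\psi_a'(0)=d_a$, so the two families have the same trailing cells at $t_0$. By Lemma 1(c), there are at least $2n+1\ge5$ of them. Their vectors
$$\big(1,\ (\chi_y\circ\phi_a)'(t_0),\ \phi_a''(t_0)/\phi_a'(t_0)\big)$$
span $\mathbb R^3$. Indeed, $\theta_0+\theta_1\chi_y'(u)d+\theta_2b$ is a nonzero function of the jet for every unit vector $\theta$. Lemma 1(a), with the three parameters $(t_0,\theta)$, allows it to vanish on at most three cells.

By continuity and (15), for $t$ slightly above $t_0$,
$$M(t)\le C\max_{a\text{ trailing at }t_0}\mu_y(\psi_a(t))+C\big(M(t)+t-t_0\big)M(t).$$
The last term can be absorbed into the left side, which gives (10). Lemma 3 yields $W\equiv0$, so $\tilde\phi_a=\gamma_y\phi_a$. Evaluation at $1$ gives
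$$\tilde\phi_{a,i}=\phi_{a,i}\quad\text{for all }a,i.\tag{16}$$

### A.3 Proof of the Identifiability of the Content and Style Factors

Put $E_y=\tilde k_y-k_y$ and $X=H-\mathrm{id}$. By (11) and (16),
$$E_y(\Phi_az)=j(z)+\ell_a(z+X(z))-\ell_a(z).\tag{17}$$
Since $X(c,0)=0$, we have $E_y(c,0)=j(c,0)$. Subtract $j(c,0)$ from $j$ and from every $E_y$. This preserves (17), because $\Phi_a$ fixes $c$. Now $E_y$, $X$ and $j$ all vanish on $\mathcal F_0=\mathcal Z_c\times\{0\}$.

**[Step 5.] Flatness on the content face.** Fix $c$, and suppose that some $E_y(c,\cdot)$ has a nonzero Taylor series at $0$. Choose positive, rationally independent weights $\nu_i$. Among the exponents occurring in any of these series, let $\alpha\ne0$ minimize $\nu\cdot\alpha$. Let $A_y$ be the coefficient of $u^\alpha$ in $E_y(c,u)$.

Take $z=(c,(t^{\nu_i})_i)$ and $z'=Hz$, and let $P(t)$ be the tuple (5) for $(z,z',j(z))$. As $t\to0$, both points tend to $(c,0)$, and (17) gives
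$$t^{-\nu\cdot\alpha}V_a\to A_yd_a^\alpha.$$
By (9), a subsequence of $t^{-\nu\cdot\alpha}P(t)$ converges to some $P^*\neq0$ with $P^*/\|P^*\|\in\mathcal P$. By (7),
$$P_y^*(d_a,b_a)/d_a^\alpha=A_y\quad\text{for every cell }a.\tag{18}$$

No $P_y^*$ is a nonzero multiple of $d^\alpha$. If it were, its $b$-coefficients would vanish, so $t^{-\nu\cdot\alpha}(s'-s)\to0$ along the subsequence. Since $s^\alpha=t^{\nu\cdot\alpha}$, formula (5) would make its $d^\alpha$-coefficient equal to $\lim(k_{y,\alpha}(c')-k_{y,\alpha}(c))=0$ when $|\alpha|\le r$, and equal to $0$ otherwise.

By (8), the function $P_y^*/d^\alpha$ is therefore nonconstant for a large set of labels. Equation (18) now contradicts Lemma 1(b), applied with $\Theta=\mathcal P$ and $m=2n+1$.

Thus every $E_y$ is flat on $\mathcal F_0$. Inequality (4) gives $|X|+|j|=O(|s|^k)$ for every $k$, so $X$ and $j$ are flat there as well.

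**[Step 6.] Extension through the cube.** Let $\mathcal F_l=\{z\in\mathcal Z:s_{l+1}=\dots=s_{n_s}=0\}$. Assume that $E_y,X,j$ are flat on $\mathcal F_{l-1}$. We prove that they are flat on $\mathcal F_l$.

Let $E_y^\beta,X^\beta,j^\beta$ be their Taylor coefficients in the style coordinates with index greater than $l$. These are smooth functions on $\mathcal F_l$, flat on $\mathcal F_{l-1}$. We show that they vanish by induction on $|\beta|$.

For $\beta=0$, they satisfy (17) on $\mathcal F_l$. For $\beta\ne0$, all coefficients of lower order vanish by induction, so (17) gives
$$d_a^\beta E_y^\beta(\Phi_az)=j^\beta(z)+X^\beta(z)\cdot\nabla\ell_a(z),\qquad z\in\mathcal F_l.\tag{19}$$
Define
$$\Omega_t=\mathcal F_l\cap\{s_l\le t\},\qquad\mu_y(t)=\max_{\Omega_t}|E_y^\beta|,\qquad M(t)=\max_a\mu_y(\phi_{a,l}(t)).$$
Then $M$ is continuous and is $O(t^k)$ for every $k$. Also, $\Phi_a$ maps $\Omega_t$ onto $\Omega_{\phi_{a,l}(t)}$.

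We claim that $M(t_0)=0$ implies $X^\beta=0$ and $j^\beta=0$ on $\Omega_{t_0}$. For $t_0=0$ this is the hypothesis on $\mathcal F_{l-1}$. For $t_0>0$, the left side of (17) or (19) vanishes on $\Omega_{t_0}$, and points with $\delta(s)>0$ are dense there. If $\beta\ne0$, the linearized form of (4) proves the claim. If $\beta=0$, inequality (4) with $\mathcal K=\mathcal Z$ shows, by density and continuity, that $|X^0|$ takes no value in $(0,\varepsilon)$ on $\Omega_{t_0}$. This set is connected and $X^0=0$ on $\mathcal F_{l-1}$. Hence $X^0=0$ on $\Omega_{t_0}$, and then $j^0=0$.

Now suppose $M(t_0)=0$ with $t_0<1$. Apply Lemma 2 with $\mathcal K=\{t_0\le s_l\le(1+t_0)/2\}$, taking for $I$ the trailing cells of $(\phi_{a,l})_a$ at $t_0$. Lemma 1(c) shows that this choice is allowed. At $t_0=0$, exactly one cell per label is deleted. At $t_0>0$, at most one more is deleted, and $\delta>0$ on $\mathcal K$.

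When $\beta=0$, the claim and uniform continuity make $X^0$ small enough on $\Omega_t$ for $t$ close to $t_0$. Applying (4) to (17), or its linearized form to (19), and maximizing over $\Omega_t$ gives (10). Lemma 3 yields $M(1)=0$, and the claim then shows that $E_y^\beta,X^\beta,j^\beta$ vanish on $\mathcal F_l$.

This completes both inductions. At $l=n_s$ we obtain $H=\mathrm{id}$ on $\mathcal Z$. Undoing the reparametrizations of Steps 1 and 2 gives (3). The last assertion of Theorem 1 follows from Step 2, equation (16) and the distinctness of the slopes. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Proposition 1

Conditions (ii) and (iii) are $C^1$-open by compactness, so it suffices to prove that each is dense. Normalizing constants play no role. For (ii), add a small multiple of the product of $u_i$ and another coordinate. For (iii), we may assume $n_c\ge1$.

For (A), choose distinct points $u^0,\dots,u^{2n_c}$ on an edge. Add $c\cdot p(u)$ to $k_y$, where $p$ is an $\mathbb R^{n_c}$-valued polynomial of degree at most $2n_c$. Failure on this edge requires some $c$ and unit $v$ for which $v\cdot\nabla_ck_y(c,u^l)$ does not depend on $l$. By interpolation, these are $2n_c$ independent equations on $p$. The pair $(c,v)$ has only $2n_c-1$ dimensions, so the exceptional $p$ form a null set.

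For (B), add $\theta_y\cdot c$ to each $k_y$. The case $v=0$ is immediate, so normalize $|v|=1$. The vanishing of $j+v\cdot\nabla_ck_y(c,u)$ for $2n_c+1$ labels imposes $2n_c+1$ independent equations on $(\theta_y)_y$. The triple $(c,v,j)$ has $2n_c$ dimensions. For almost every perturbation, the expression therefore vanishes for at most $2n_c$ labels at a time, and the remaining labels form a large set.

Finally, $4n\ge2n+2n_c+2$ because $n_c\le n-1$. ∎

### B.2 Proof of Proposition 2

Let $\Lambda$ be a smooth map on $\mathcal Z$ with at most $n-2$ components. On a small interior ball where its rank is constant, choose coordinates $t_1,\dots,t_n$ such that $\Lambda$ does not depend on $t_1,t_2$. Let $\rho$ be the density of one cell in these coordinates, and let $\chi$ be a nonzero bump function supported in the ball.

The flow of $\rho^{-1}(\partial_2\chi,-\partial_1\chi,0,\dots,0)$ preserves both $\rho$ and $\Lambda$. For a small time it gives a diffeomorphism $T\neq\mathrm{id}$ that is the identity near $\partial\mathcal Z$. If all density ratios between cells are functions of $\Lambda$, then $T$ preserves every cell's law, and replacing $g$ by $g\circ T^{-1}$ gives a fit.

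For (a), let $\Lambda$ consist of the log-density ratios to one cell. A map of the form (3), up to permutation, that is the identity near the boundary is the identity everywhere. Thus $T$ does not have that form.

For (b), let $\Lambda$ consist of $s$ and the $K-1$ log-ratios of the content densities. This gives $n_s+K-1\le n-2$ components, which determine all density ratios for any collection of domains. The map $T$ preserves $s$, changes $c$ somewhere, and is the identity at $s=0$. Its content component therefore depends on $s$. ∎

### B.3 Proof of Corollary 1

By (3), $\tilde p_y(h_c(c))\,|\det Dh_c(c)|$ is the true content density given $y$. The Jacobian factor is common to all labels, so the stated classifier is a Bayes rule based on $c$. The law of $(c,y)$ is the same in every domain, and the error is therefore $R^*$.

For the lower bound, fix a measurable classifier $F$. For $s^0\in[1/4,1/2]^{n_s}$ and small $\eta>0$, choose a test domain whose maps equal $u_i\mapsto s_i^0+\eta u_i$ on $[\eta,1-\eta]$, for every label. The error of $F$ there is at least
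$$\Pr\big(F(g(c,s^0+\eta u))\ne y\big)-\Pr\big(u\notin[\eta,1-\eta]^{n_s}\big).$$
Average over an independent uniform $s^0$. Translation by $\eta u$ changes its law by $O(\eta)$ in total variation. The worst-case risk is therefore at least
$$\Pr\big(F(g(c,s^0))\neq y\big)-O(\eta).$$
Since $s^0$ is independent of $(c,y)$, this probability is at least $R^*$. Letting $\eta\to0$ completes the proof. ∎
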